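# Sharp Worst-Case Risk of Constrained General Least Squares with Application to Option Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much a correctly specified error covariance can harm general least squares (GLS) under convex constraints. The errors are Gaussian, and the largest eigenvalue of their covariance matrix is at most one. For every compact convex constraint set of diameter $D$ and dimension $N$, the worst-case squared Euclidean risk of GLS has the order of the trivial bound $\min(D^2,N)$. If the smallest eigenvalue is at least $1/\kappa$, the worst-case mean squared error at $n$ equidistant points has the exact order $\min\{1,\kappa^{1/(2\alpha+1)}n^{-2\alpha/(2\alpha+1)}\}$ for bounded monotone functions ($\alpha=1$), bounded Call price functions ($\alpha=2$) and Sobolev balls of rank $m$ ($\alpha=m$). White noise plus one common factor attains this order, whereas ordinary least squares keeps the rate $n^{-2\alpha/(2\alpha+1)}$. In particular, the consistency theorem of Hlávka and Pešta (2006) for the norm-constrained estimator needs the additional condition $\kappa=o(n^{2m})$, which is sharp at every nonzero regression function.

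*Keywords and Phrases:* general least squares, isotonic regression, Sobolev spaces, covariance structure, condition number, state price density

*JEL classification:* C13, C14, C20, G13

---

Let $f(x)$ be the price of a European Call with strike price $x$ and a fixed expiry date. Up to discounting, $f''$ is the state price density (SPD). Absence of arbitrage makes $f$ convex, with slope in $[-1,0]$. Yatchew and Härdle (2006) estimate $f$ by least squares under these constraints and a bound on its Sobolev norm.

Observed option prices are correlated (Härdle and Hlávka, 2009). Hlávka and Pešta (2006), abbreviated HP below, therefore weight the criterion by the inverse of the covariance matrix $\Sigma$. Their Theorem 2.8 states the usual nonparametric rate for the weighted loss. Their Theorem 3.1 states uniform consistency of the estimator and its derivatives, and the only spectral assumption is a bound on the largest eigenvalue of $\Sigma$.

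This assumption looks sufficient. It is sufficient for ordinary least squares (OLS), and in a linear model GLS is never worse than OLS. We show that it is not sufficient for constrained GLS, and we find the exact loss.

Restricted maximum likelihood is known to have weaknesses in finite-dimensional problems (Hwang and Peddada, 1994; Peddada et al., 2005). Freyberger and Kappenberg (2026) give a five-dimensional example in which inverse-covariance projection increases a quadratic risk by about ten percent, and Al-Ghattas (2026) shows that tightening a correct constraint can increase the risk. Amelunxen et al. (2020) bound the statistical dimension of a linear image of a cone by means of a condition number. For white noise, Chatterjee (2014) constructs convex sets on which least squares is not rate optimal, and Kur et al. (2023) show that such failures are due to bias. Our lower bounds hold for *every* compact convex set, including those on which OLS is optimal. We know of no earlier result of this kind, and of no earlier sharp dependence on the condition number for the classes above.

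Section 1 introduces the estimator. Section 2 contains the results for arbitrary convex sets, and Section 3 the exact nonparametric rates. Section 4 gives an explicit example and the corrected consistency theorem. Quoted results are collected in Appendix A and the proofs in Appendix B.

## 1 Constrained General Least Squares

Let $\Theta\subset\mathbb R^n$ be a nonempty compact convex set with Euclidean diameter $D$ and affine dimension $N$. We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, and $|v|_\Sigma^2=v^\top\Sigma^{-1}v$. The symbol $z$ denotes a standard Gaussian vector. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 1.1 (Model and Estimators).** We observe $Y=\theta+\varepsilon$, where $\theta\in\Theta$ and $\varepsilon\sim N(0,\Sigma)$ with a known positive definite $\Sigma$. The GLS estimator is
$$\hat\theta_\Sigma=\arg\min_{g\in\Theta}|Y-g|_\Sigma .$$
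The OLS estimator is the Euclidean projection of $Y$ onto $\Theta$.

**Definition 1.2 (Worst-Case Risks).** For $1\le\kappa\le\infty$, let $\mathfrak S(\kappa)$ be the set of positive definite matrices with $\kappa^{-1}I\preceq\Sigma\preceq I$. Put
$$\mathcal G(\kappa)=\sup_{\Sigma\in\mathfrak S(\kappa)}\ \sup_{\theta\in\Theta}\mathsf E|\hat\theta_\Sigma-\theta|^2 .$$
Let $\mathcal G_1(\kappa)\le\mathcal G(\kappa)$ be the same supremum over the *one-factor* matrices $\tau^2I+ww^\top\in\mathfrak S(\kappa)$, with $w=0$ allowed. The minimax risk under white noise of level $\tau$ is
$$\mathcal R(\tau)=\inf_T\sup_{\theta\in\Theta}\mathsf E|T(\theta+\tau z)-\theta|^2 .$$

Any other bound on the largest eigenvalue reduces to this one by rescaling. Note that $\mathcal G_1(\kappa)\ge\mathcal R(1)$. Increasing $\kappa$ only adds models with *less* noise than $\Sigma=I$.

**Theorem 1.1 (Variance).** *There is an absolute constant $C_0\ge1$ such that, for all $\theta\in\Theta$ and $\Sigma\preceq\tau^2I$,*
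$$\mathsf E|\hat\theta_\Sigma-\mathsf E\hat\theta_\Sigma|^2\le C_0\mathcal R(\tau).$$

This is a version of the variance bound of Kur et al. (2023), and the proof uses their concentration idea. It shows that any risk above the order $\mathcal R(1)$ is bias.

## 2 Covariance Structure

### 2.1 Bounded Largest Eigenvalue

We begin with the spectral assumption of HP.

**Theorem 2.1 (The Trivial Bound Is Sharp).** *There is an absolute constant $c>0$ such that, for every compact convex $\Theta$,*
$$c\min(D^2,N)\le\mathcal G(\infty)\le\min(D^2,N).$$

The bound $N$ is already achieved by unconstrained regression on the affine hull of $\Theta$, and the bound $D^2$ by any fixed point of $\Theta$. In the worst case, GLS draws no further benefit from the constraint.

In regression at $n$ points, $D^2$ is typically of order $n$, so the worst-case mean squared error is of order $N/n$. It does not tend to zero if $N=n$. This applies even to very small classes, such as a ball in the Hilbert space of a Gaussian kernel.

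### 2.2 Bounded Condition Number

**Theorem 2.2 (One Factor).** *There are absolute constants $c,C>0$ such that, for every compact convex $\Theta$, every $1\le\kappa<\infty$ and every $0<\delta\le1$, with $\tau=\kappa^{-1/2}$,*
$$\mathcal G_1(\kappa)\ge c\min\Big\{D^2,\ \kappa\big[\mathcal R(\delta\tau)-C_0\delta^2\mathcal R(\tau)\big]\Big\},\tag{1}$$
$$\mathcal G_1(\kappa)\ge c\min\Big\{D^2,\ e^{-C\sqrt{\log\kappa}}\,\kappa\,\mathcal R(\tau)\Big\}.\tag{2}$$

In a parametric problem, $\mathcal R(\tau)$ is proportional to $\tau^2$ and (1) is void. If $\mathcal R(\tau)$ behaves like a smaller power of $\tau$, a small fixed $\delta$ makes the bracket comparable to $\mathcal R(\tau)$. The lower bound is then of order $\min\{D^2,\kappa\mathcal R(\tau)\}$: GLS pays for the effective dimension at the *smallest* noise level, multiplied by the *largest* noise variance.

The mechanism is the following. If $\Sigma=\Sigma_0+ww^\top$, GLS may shift the data along $w$ at a small price before fitting them with the weights $\Sigma_0^{-1}$. We let $w$ follow a long chord of $\Theta$, slightly tilted towards the bias of the $\Sigma_0$-estimator. Moving along $w$ then allows more of the small noise to be fitted. A bias of size $\beta$, in units of the small noise, becomes an error of size $\beta$ in units of the large noise.

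## 3 Regression in Pseudo-Sobolev Spaces

Let $x_i=(i-1)/(n-1)$ and $g(\mathbf x)=(g(x_1),\dots,g(x_n))^\top$. As in HP, the space $\mathcal H^m[0,1]$ carries the norm
$$\|g\|_{Sob,m}^2=\sum_{j=0}^m\int_0^1(g^{(j)})^2 .$$

**Definition 3.1 (Function Classes).** Fix $L>0$. We consider the following classes $\mathcal F$ on $[0,1]$, each with an index $\alpha$.

1. The nonincreasing functions with values in $[0,1]$, with $\alpha=1$.
2. The Call price functions, that is, the convex, nonincreasing, 1-Lipschitz functions with values in $[0,1]$, with $\alpha=2$.
3. The ball $\mathcal B_m=\{g:\|g\|^2_{Sob,m}\le L\}$, $m\ge1$, with $\alpha=m$.
4. The set $\mathcal S_m$ of convex $g\in\mathcal B_m$ with $-1\le g'\le0$, $m\ge2$, with $\alpha=m$.

We take $\Theta=\{g(\mathbf x):g\in\mathcal F\}$. In the last two cases, $\hat f$ is the element of $\mathcal F$ of least norm with $\hat f(\mathbf x)=\hat\theta_\Sigma$. Put
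$$r_n(\kappa)=\min\big\{1,\ \kappa^{1/(2\alpha+1)}n^{-2\alpha/(2\alpha+1)}\big\}.$$

The constants in this section may depend on $m$ and $L$, but not on $n$ or $\kappa$.

**Theorem 3.1 (Exact Rates).** *For each of the four classes, all sufficiently large $n$ and all $1\le\kappa\le\infty$,*
$$c\,r_n(\kappa)\le n^{-1}\mathcal G_1(\kappa)\le n^{-1}\mathcal G(\kappa)\le C\,r_n(\kappa).$$
*The same bounds hold for the weighted loss $|\hat\theta_\Sigma-\theta|_\Sigma^2$. The mean squared error of OLS is at most $Cr_n(1)$ for every $\Sigma\preceq I$.*

Thus GLS attains the minimax rate $r_n(1)$ over $\mathfrak S(\kappa_n)$ if and only if $\kappa_n$ is bounded. Its worst-case risk tends to zero if and only if $\kappa_n=o(n^{2\alpha})$.

**Theorem 3.2 (Derivatives).** *Let $\mathcal F$ be $\mathcal B_m$ or $\mathcal S_m$, and let $0\le s\le m-1$. For all sufficiently large $n$ and all $1\le\kappa\le\infty$,*
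$$\sup_{\Sigma\in\mathfrak S(\kappa)}\ \sup_{f\in\mathcal F}\mathsf E\|\hat f^{(s)}-f^{(s)}\|_{L_2}^2\asymp r_n(\kappa)^{(m-s)/m}.$$

*Remark 3.1.* The rate in Theorem 2.8 of HP is therefore not valid for general $\Sigma$. Its proof multiplies the data by $\Sigma^{-1/2}$ and places the transformed regression function in a Sobolev ball. The radius of that ball need not stay bounded as $n$ grows.

## 4 Application to Option Prices

For $m\ge3$, Theorem 3.2 with $s=2$ gives the exact worst-case rate for the SPD. The least favourable function there may depend on $n$. We now fix the function and give an explicit covariance matrix.

Let $f\ne0$, $u=f(\mathbf x)/|f(\mathbf x)|$ and
$$\Sigma_n=\tau_n^2I+(1-\tau_n^2)uu^\top,\qquad\tau_n=An^{-m}.\tag{3}$$
All prices are then multiplied by one common factor $1+O_{\mathsf P}(n^{-1/2})$, as with a slightly uncertain discount factor, and receive small independent errors. For constant $f$, the errors are equicorrelated.

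For large $n$, the largest eigenvalue of $\Sigma_n$ is one and $\max_i|Y_i-f(x_i)|=O_{\mathsf P}(n^{-1/2})$. OLS has mean squared error at most $n^{-1}\operatorname{tr}\Sigma_n=O(n^{-1})$.

**Theorem 4.1 (Inconsistency).** *Suppose that one of the following holds:*

*(i) $\mathcal F=\mathcal B_m$ and $0\ne f\in\mathcal B_m$;*

*(ii) $\mathcal F=\mathcal S_m$, $m\ge3$, and $f\in\mathcal S_m$ satisfies $f''>0$ and $-1<f'<0$ on $[0,1]$.*

*There is $A_0=A_0(m,L)$ such that, under (3) with any fixed $A\ge A_0$, there are $\gamma>0$ and random scalars $\hat\lambda_n$ with*
$$\|\hat f-\hat\lambda_nf\|_{\mathcal C^{m-1}}\xrightarrow{\mathsf P}0,\qquad\mathsf P(|\hat\lambda_n-1|\ge\gamma)\to1 .$$

In case (ii), the estimated SPD is asymptotically the true SPD multiplied by a wrong factor. Case (i) satisfies the assumptions of Theorem 3.1 of HP for the norm-constrained estimator, which is the estimator used in its proof. The correct statement is the following; it also covers one more derivative.

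**Corollary 4.2 (Consistency of the Estimator).** *Let $\mathcal F$ and $f$ be as in Theorem 4.1, and let $\kappa_n\ge1$. Then $\|\hat f-f\|_{\mathcal C^{m-1}}\to0$ in probability for every sequence $\Sigma_n\in\mathfrak S(\kappa_n)$ if and only if $\kappa_n=o(n^{2m})$.*

*Remark 4.1 (Penalizing Instead of Constraining).* HP match the bound $L$ with a penalty parameter. This correspondence depends on the data, and a deterministic penalty behaves differently.

Let $\Psi$ be the representor matrix of HP, that is, the Gram matrix of the evaluation functionals in $\mathcal H^m$. Minimizing $|Y-g(\mathbf x)|_\Sigma^2+\lambda\|g\|_{Sob,m}^2$ over $\mathcal H^m$ gives the fitted values $Q\Sigma^{-1}Y$, where
$$Q=(\Sigma^{-1}+\lambda\Psi^{-1})^{-1}\preceq(I+\lambda\Psi^{-1})^{-1}\quad\text{for }\Sigma\preceq I .$$
Their covariance is at most $Q$. For $f\in\mathcal B_m$, their squared bias is at most $\lambda L$, because $\lambda Q\Psi^{-1}Q\preceq Q\preceq I$.

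Piecewise Taylor approximation bounds the $j$-th largest eigenvalue of $\Psi$ by $Cnj^{-2m}$, so $\operatorname{tr}Q\le C(n/\lambda)^{1/(2m)}$. The choice $\lambda=n^{1/(2m+1)}$ thus gives mean squared error $O(r_n(1))$ for all $\Sigma\preceq I$. A subsequent Euclidean projection restores the constraints without increasing the error.

## 5 Conclusion

A bound on the largest eigenvalue of the covariance matrix does not protect constrained GLS: on every compact convex set, its worst-case risk is of the trivial order. For the monotone, Call price and Sobolev classes, the exact price of a condition number $\kappa$ is the factor $\kappa^{1/(2\alpha+1)}$, until consistency is lost at $\kappa\asymp n^{2\alpha}$.

These are worst-case results. They make no claim about the particular trade-time covariance of HP or about their penalized DAX estimates. We do not know whether the factor $e^{-C\sqrt{\log\kappa}}$ in (2) can be removed when $\mathcal G_1$ is replaced by $\mathcal G$.

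## A Used Definitions and Theorems

Let $\mathcal N(U,V)$ be the least number of translates of $V$ that cover $U$. For a random vector $X$, put $\operatorname{Var}X=\mathsf E|X-\mathsf EX|^2$. For a real random variable, put $\|X\|_2=(\mathsf EX^2)^{1/2}$.

**Theorem A.1 (Gaussian Inequalities;** Boucheron et al., 2013**).**

(a) *If $F$ is real and 1-Lipschitz, then $\operatorname{Var}F(z)\le1$ and $\mathsf P(F(z)\le\mathsf EF(z)-t)\le e^{-t^2/2}$.*

(b) *If $z'$ is an independent copy of $z$, $F(z)$ is square integrable and $0\le\delta\le1$, then*
$$\operatorname{Var}\mathsf E\big[F(\delta z+\sqrt{1-\delta^2}z')\,\big|\,z\big]\le\delta^2\operatorname{Var}F(z).$$

(c) *If $\varepsilon$ is centred Gaussian with covariance at most $I$ and $0\in U\subset rB$, then*
$$\mathsf E\sup_{v\in U}\langle\varepsilon,v\rangle\le C\int_0^r\sqrt{\log\mathcal N(U,tB)}\,dt .$$

Part (b) follows from the Hermite expansion, since the component of degree $j$ is multiplied by $\delta^j$.

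**Theorem A.2 (Testing Bounds;** see Tsybakov, 2009, Chapter 2**).**

(a) *$\mathcal R$ is nondecreasing and $\mathcal R(\tau)\ge c\min(\tau^2,D^2)$.*

(b) *Let $\theta=\theta_0+\sum_l\omega_lv_l$ with independent uniform signs $\omega_l$ and orthogonal vectors $v_l$, $|v_l|\le\tau$. Every estimator of $\omega_l$ based on $\theta+\tau z$ has mean squared error at least $c$.*

(c) *Let $\vartheta$ be random and independent of $z$, and let $P$ be an orthogonal projection. Suppose that $\mathsf E|\vartheta-a|^2\le R^2$ for some $a$, and that $\sup_y\mathsf P(|P\vartheta-y|\le r)\le e^{-h}$ with $h\ge R^2/\tau^2+2\log2$. Then every estimator $T$ based on $\vartheta+\tau z$ satisfies $\mathsf E|P(T-\vartheta)|^2\ge r^2/2$.*

Part (c) is Fano's inequality. The mutual information is at most $R^2/(2\tau^2)$, so data processing gives $h\,\mathsf P(|P(T-\vartheta)|\le r)\le R^2/(2\tau^2)+\log2\le h/2$.

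**Theorem A.3 (Convex Geometry).** *There is an absolute constant $C_1$ such that every origin-symmetric convex body $U\subset\mathbb R^N$ admits a centred ellipsoid $\mathcal E$ with*
$$\max\{\mathcal N(U,t\mathcal E),\mathcal N(\mathcal E,tU)\}\le e^{C_1N/t},\qquad t\ge1$$
(Pisier, 1989, Chapter 7). *Every convex body $\Theta\subset\mathbb R^N$ satisfies $\operatorname{vol}(\Theta-\Theta)\le4^N\operatorname{vol}\Theta$* (Rogers and Shephard, 1957).

**Theorem A.4 (Entropy).** *For the classes of Definition 3.1, $\log\mathcal N(\Theta,tB)\le C(\sqrt n/t)^{1/\alpha}$ for all $t>0$* (van der Vaart and Wellner, 1996, Section 2.7; Birman and Solomjak, 1967).

**Theorem A.5 (Standard Sobolev Inequalities).** *For $g\in\mathcal H^m$, $n>m$ and $0\le s<m$,*
$$\|g\|_{L_2}^2\le C\big(n^{-1}|g(\mathbf x)|^2+n^{-2m}\|g\|_{Sob,m}^2\big),\qquad\|g^{(s)}\|_{L_2}\le C\|g\|_{L_2}^{1-s/m}\|g\|_{Sob,m}^{s/m}.$$
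*On bounded subsets of $\mathcal H^m$, convergence in $L_2$ implies convergence in $\mathcal C^{m-1}$ and weak convergence in $\mathcal H^m$.*

## B Proofs

**Lemma B.1 (Small Balls).** *Let $F$ be a 1-Lipschitz map between Euclidean spaces with $v^2=\operatorname{Var}F(z)\ge4$. Then $\mathsf P(|F(z)-a|\le v/4)\le e^{-v^2/8}$ for every $a$.*

*Proof.* The variable $|F(z)-a|$ has second moment at least $v^2$ and variance at most one. Its mean is therefore at least $3v/4$. Apply Theorem A.1(a). □

*Proof of Theorem 1.1.* Rescale so that $\tau=1$. The projection onto $\Theta$ in the norm $|\cdot|_\Sigma$ is nonexpansive in that norm, and $|\cdot|\le|\cdot|_\Sigma$. Hence $\hat\theta_\Sigma=F(z)$ with a 1-Lipschitz map $F$ into $\Theta$. Put $v^2=\operatorname{Var}F(z)\le D^2$.

If $v<5$, use Theorem A.2(a). Otherwise take as a prior the law of
$$\vartheta=\mathsf EF(z)+\tfrac14\{F(z)-\mathsf EF(z)\}\in\Theta .$$
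By Lemma B.1, Theorem A.2(c) applies with $R=v/4$, $r=v/16$ and $h=v^2/8$. It gives $\mathcal R(1)\ge v^2/512$. □

In the next two lemmas, $\Sigma_0$ is positive definite and $\varepsilon_0\sim N(0,\Sigma_0)$. We write $|\cdot|_0=|\cdot|_{\Sigma_0}$, with inner product $\langle\cdot,\cdot\rangle_0$. Let $\Pi_0$ be the projection onto $\Theta$ in this norm, and put
$$\rho(y)=\Pi_0(y)-y,\qquad b(y)=\mathsf E\rho(y+\varepsilon_0),\qquad y\in\mathbb R^n .$$
Both maps are 1-Lipschitz in $|\cdot|_0$. For $\theta\in\Theta$, the vector $b(\theta)$ is the bias of $\hat\theta_{\Sigma_0}$. Let
$$V=\sup_{\theta\in\Theta}\operatorname{Var}\big\{\Sigma_0^{-1/2}\Pi_0(\theta+\varepsilon_0)\big\},$$
and let $\mathcal R_0$ be the minimax risk function of the set $\Sigma_0^{-1/2}\Theta$.

The first lemma is a bias–variance trade-off in the spirit of Derumigny and Schmidt-Hieber (2023).

**Lemma B.2 (Existence of Bias).** *For every $a\in\Theta$ and $0<\delta\le1$, there is $\bar\theta\in(\Theta+a)/2$ with*
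$$|b(\bar\theta)|_0^2\ge\tfrac14\{\mathcal R_0(\delta)-\delta^2V\}.$$

*Proof.* By a linear change of variables we may assume $\Sigma_0=I$. Suppose that we observe $X=\theta+(\delta/2)z$, where $\theta\in H=(\Theta+a)/2\subset\Theta$. By scaling, the minimax risk of this problem is $\mathcal R_0(\delta)/4$. The estimator
$$T(X)=\mathsf E\big[\Pi_0\big(X+\sqrt{1-\delta^2/4}\,z'\big)\,\big|\,X\big]$$
has bias $b(\theta)$. By Theorem A.1(b), its variance is at most $\delta^2V/4$. Hence $\mathcal R_0(\delta)/4\le\max_H|b|^2+\delta^2V/4$. □

If $a\pm2e\in\Theta$, then every $\bar\theta\in(\Theta+a)/2$ satisfies $\bar\theta\pm e\in\Theta$. This connects Lemma B.2 with the main step.

**Lemma B.3 (Amplification of Bias).** *Suppose that $\Sigma_0\preceq I/64$, $\beta\ge8$, $|e|=\beta/8$, $\bar\theta\pm e\in\Theta$ and $|b(\bar\theta)|_0\ge\beta$. Put*
$$v=\frac\beta2\,\frac{b(\bar\theta)}{|b(\bar\theta)|_0},\qquad\theta_\pm=\bar\theta\pm e,\qquad w_\pm=\frac4\beta(v\mp e).$$
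*Then $1/4\le|w_\pm|\le3/4$ and $\Sigma_0+w_\pm w_\pm^\top\preceq I$. For one choice of the sign, the model with $\theta=\theta_\pm$, $w=w_\pm$ and $\Sigma=\Sigma_0+ww^\top$ satisfies*
$$\big(\mathsf E|\hat\theta_\Sigma-\theta|^2\big)^{1/2}\ge\beta/32-3\sqrt{n\,\lambda_{\max}(\Sigma_0)}.\tag{4}$$
*If $\Sigma_0=\tau^2I$, the same model also satisfies*
$$\big\|\langle w,\hat\theta_\Sigma-\theta\rangle\big\|_2\ge|w|\,\beta/64.\tag{5}$$

*Proof.* Since $|v|\le|v|_0/8=\beta/16$, the bounds on $w_\pm$ and $\Sigma$ follow.

*i) The shift along $w$.* Write $Y=\theta+\varepsilon_0+\xi w$ with an independent $\xi\sim N(0,1)$. We have
$$|y|_\Sigma^2=\min_{t\in\mathbb R}\{|y+tw|_0^2+t^2\}.$$
Substituting $s=\xi+t$, we see that $\hat\theta_\Sigma$ and a scalar $\hat s$ jointly minimize
$$|\theta+sw+\varepsilon_0-g|_0^2+(s-\xi)^2,\qquad g\in\Theta,\ s\in\mathbb R.\tag{6}$$
Minimizing over $g$ leaves a strictly convex differentiable function of $s$. Half of its derivative is
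$$\Lambda(s)=s-\xi-\langle w,\rho(\theta+sw+\varepsilon_0)\rangle_0 .$$
Thus $\Lambda$ is strictly increasing, $\Lambda(\hat s)=0$, and $\hat\theta_\Sigma=\Pi_0(\theta+\hat sw+\varepsilon_0)$.

*ii) One of the two shifts is large.* Use the same $(\varepsilon_0,\xi)$ for both signs and put $s_0=\beta/4$. The two lines meet:
$$\theta_\pm+s_0w_\pm=\bar\theta+v,\qquad s_0(w_++w_-)/2=v .$$
If both $\hat s_+<s_0$ and $\hat s_-<s_0$, then $\Lambda_\pm(s_0)>0$. Averaging these two inequalities and multiplying by $s_0$ gives
$$X:=s_0\xi+\langle v,\rho(\bar\theta+v+\varepsilon_0)\rangle_0<s_0^2=\beta^2/16 .$$
On the other hand,
$$\mathsf EX=\langle v,b(\bar\theta+v)\rangle_0\ge\langle v,b(\bar\theta)\rangle_0-|v|_0^2\ge\beta^2/4 .$$
By Theorem A.1(a), $\operatorname{Var}X\le s_0^2+|v|_0^2=5\beta^2/16$. Chebyshev's inequality bounds the probability of $X<\beta^2/16$ by $80/(9\beta^2)<1/2$.

Hence $\mathsf P(\hat s\ge s_0)\ge1/4$ for one of the signs. For that sign, $\|\hat s\|_2\ge\beta/8$.

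*iii) From the shift to the error.* Comparing the minimum of (6) with its value at $(g,s)=(\theta,0)$ gives
$$|\hat\theta_\Sigma-\theta-\hat sw|_0\le|\varepsilon_0|_0+(|\varepsilon_0|_0^2+\xi^2)^{1/2}.$$
The right side has $\|\cdot\|_2$-norm at most $3\sqrt n$. Since $\|\hat s\|_2|w|\ge\beta/32$, this proves (4).

Now let $\Sigma_0=\tau^2I$ and $q^2=|w|^2+\tau^2$. The equation $\Lambda(\hat s)=0$ yields
$$\langle w,\hat\theta_\Sigma-\theta\rangle=q^2\hat s+\big(\langle w,\varepsilon_0\rangle-\tau^2\xi\big).$$
The last term has standard deviation $\tau q$. The $\|\cdot\|_2$-norm of the left side is therefore at least
$$q(q\beta/8-\tau)\ge|w|(\beta/32-1/8)\ge|w|\beta/64 .\qquad\square$$

*Proof of Theorem 2.1.* The bound $D^2$ is trivial. The projection onto $\Theta$ factors through the projection onto its affine hull, so
$$\mathsf E|\hat\theta_\Sigma-\theta|^2\le\mathsf E|\hat\theta_\Sigma-\theta|_\Sigma^2\le N .$$

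For the lower bound we make three reductions. Using block diagonal matrices $\Sigma$, we may assume $n=N$. If $0<D^2<N$, we apply the result to $(\sqrt N/D)\Theta$ and scale back, which only decreases $\Sigma$; so we may assume $D^2\ge N$. By Theorem A.2(a), we may assume that $N$ exceeds any given absolute constant.

*i) Choice of $\Sigma_0$.* Let $\mathcal E$ be the ellipsoid of Theorem A.3 for $U=\Theta-\Theta$. A translate of $U$ contains $\Theta$. Therefore
$$\operatorname{vol}(\Theta+\mathcal E)\le(2e^{C_1})^N\operatorname{vol}\mathcal E,\qquad\operatorname{vol}\mathcal E\le(4e^{C_1})^N\operatorname{vol}\Theta .$$
With $c_1=e^{-2C_1}/8$, this gives
$$\operatorname{vol}\Theta\ge c_1^N\operatorname{vol}(\Theta+\mathcal E).\tag{7}$$
We fix the following absolute constants, in this order. Put $\eta=c_1/(\sqrt2\exp(1))$ and $\gamma=\eta^2/32$. Choose $t\ge2$ with $\max(16/t,\,8C_1/\sqrt t)\le\gamma$. Put $\epsilon=\sqrt\gamma/(192t)$.

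Choose orthonormal coordinates in which $\mathcal E=\sqrt N\operatorname{diag}(a_j)B$, and define
$$\Sigma_0^{1/2}=\operatorname{diag}\{\min(ta_j,\epsilon)\},\qquad S=\{j:ta_j>\epsilon\},\qquad\Theta'=\Sigma_0^{-1/2}\Theta .$$
The semiaxes of $\Sigma_0^{-1/2}\mathcal E$ are at least $r=\sqrt N/t$, with equality for $j\notin S$.

*ii) A prior.* By (7), $\operatorname{vol}\Theta'\ge c_1^N\operatorname{vol}(\Theta'+rB)$. The function $y\mapsto\operatorname{vol}\{\Theta'\cap(y+rB)\}$ is supported in $\Theta'+rB$ and has integral $\operatorname{vol}\Theta'\cdot\operatorname{vol}(rB)$. Hence some $y$ satisfies
$$\operatorname{vol}\{\Theta'\cap(y+rB)\}\ge c_1^N\operatorname{vol}(rB).$$
Let $\vartheta$ be uniform on this intersection.

Let $P$ be a coordinate projection of rank $k\ge pN$, where $0<p\le1$. The product of the unit balls of $\mathbb R^k$ and $\mathbb R^{N-k}$ lies in $\sqrt2B$. Thus, for every $y'$,
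$$\mathsf P(|P\vartheta-y'|\le\eta^{1/p}r)\le c_1^{-N}2^{N/2}\eta^{k/p}\le e^{-N}.$$
We apply Theorem A.2(c) with $R=r$, $h=N$ and noise level $2/t$. Every estimator based on $\vartheta+(2/t)z$ satisfies
$$\mathsf E|P(T-\vartheta)|^2\ge\eta^{2/p}N/(2t^2).\tag{8}$$

*iii) The case $|S|\ge\gamma N$.* Take $\Sigma=(2/t)^2\Sigma_0\preceq I$ and $\theta=\Sigma_0^{1/2}\vartheta$. On the coordinates in $S$, the matrix $\Sigma_0^{1/2}$ equals $\epsilon I$. By (8), $\mathcal G(\infty)\ge\epsilon^2\eta^{2/\gamma}N/(2t^2)$.

*iv) The case $|S|<\gamma N$.* For $\theta\in\Theta$, the map $F(z)=\Sigma_0^{-1/2}\Pi_0(\theta+\Sigma_0^{1/2}z)$ is 1-Lipschitz with values in $\Theta'$. Its coordinates in $S$ contribute at most $\gamma N$ to its variance.

Let $v^2$ be the contribution of the other coordinates. By Theorem A.3 with the dilation $\sqrt t$, the projection of $\Theta'$ onto these coordinates is covered by at most $\exp(C_1N/\sqrt t)$ balls of radius $\sqrt{N/t}$. Lemma B.1 and the union bound give
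$$v^2\le\max\{4,\ 16N/t,\ 8C_1N/\sqrt t\}\le\gamma N .$$
Thus $V\le2\gamma N$. By (8) with $P=I$, we also have $\mathcal R_0(2/t)\ge16\gamma N/t^2$.

Put $\beta=\sqrt{\gamma N}/t$, so that $8\le\beta\le D$. Choose $a$ and $e$ with $a\pm2e\in\Theta$ and $|e|=\beta/8$. Lemma B.2 with $\delta=2/t$ provides $\bar\theta$ with $\bar\theta\pm e\in\Theta$ and $|b(\bar\theta)|_0\ge\beta$. Now (4) gives
$$\mathcal G(\infty)^{1/2}\ge\beta/32-3\epsilon\sqrt N=\beta/64 .\qquad\square$$

*Proof of Theorem 2.2.* Put
$$\Delta=\kappa[\mathcal R(\delta\tau)-C_0\delta^2\mathcal R(\tau)].$$
We may assume $\Delta>0$, and we set $\beta=\min(D,\sqrt\Delta/2)$. If $\kappa<64$, then $\Delta\le64\mathcal R(1)$ and (1) holds. If $\beta<8$, then (1) follows from $\mathcal R(1)\ge c\min(1,D^2)$.

Otherwise take $\Sigma_0=\tau^2I$. Then $\mathcal R_0(\delta)=\kappa\mathcal R(\delta\tau)$, and $V\le C_0\kappa\mathcal R(\tau)$ by Theorem 1.1. Choose $a$ and $e$ with $a\pm2e\in\Theta$ and $|e|=\beta/8$. Lemma B.2 supplies the point $\bar\theta$ required in Lemma B.3. Inequality (5) gives $\mathcal G_1(\kappa)\ge(\beta/64)^2$, which proves (1).

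For (2), we may assume $\kappa>1$ and $G:=\mathcal G_1(\kappa)<cD^2$, with the constant of (1). Put $d(t)=\mathcal R(t)/t^2$. Since $\mathcal G_1$ is nondecreasing, (1) yields
$$d(\delta t)\le C_0d(t)+G/(c\delta^2),\qquad\tau\le t\le1 .$$
Take $k=\lceil\sqrt{\log\kappa}\rceil$ and $\delta=\tau^{1/k}$, so that $\delta^{-2}\le e^{\sqrt{\log\kappa}}$. Iterating $k$ times from $d(1)\le G$ gives
$$\kappa\mathcal R(\tau)=d(\tau)\le C_0^k\{1+k/(c\delta^2)\}G\le Ce^{C\sqrt{\log\kappa}}G .\qquad\square$$

The next lemma is the classical entropy bound for least squares; see, for example, Chatterjee (2014).

**Lemma B.4 (Upper Bound).** *Let $U$ be compact and convex, with $\log\mathcal N(U,tB)\le(M/t)^{1/\alpha}$ for all $t>0$, where $\alpha\ge1$ and $M\ge1$. Let $\theta\in U$, and let $\varepsilon$ be centred Gaussian with covariance at most $I$. The Euclidean projection of $\theta+\varepsilon$ onto $U$ has squared risk at most $CM^{2/(2\alpha+1)}$.*

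*Proof.* The error $v$ satisfies $|v|^2\le\langle\varepsilon,v\rangle$. Put $r=M^{1/(2\alpha+1)}$ and
$$W=\sup\{\langle\varepsilon,g-\theta\rangle:g\in U,\ |g-\theta|\le r\}.$$
If $|v|>r$, then $\theta+rv/|v|\in U$, and so $W\ge r|v|$. Theorem A.1 gives $\mathsf EW\le Cr^2$ and $\operatorname{Var}W\le r^2$. Hence $\mathsf E|v|^2\le r^2+\mathsf EW^2/r^2\le Cr^2$. □

*Proof of Theorem 3.1.* Put $d=(n\kappa)^{1/(2\alpha+1)}$, so that $nr_n(\kappa)=\min(n,d)$.

*i) Upper bounds.* For $\Sigma\in\mathfrak S(\kappa)$, the map $\Sigma^{-1/2}$ is $\sqrt\kappa$-Lipschitz. By Theorem A.4, Lemma B.4 applies to $\Sigma^{-1/2}\Theta$ with $M=C\sqrt{n\kappa}$. Together with the bound $N\le n$, this gives
$$\mathsf E|\hat\theta_\Sigma-\theta|^2\le\mathsf E|\hat\theta_\Sigma-\theta|_\Sigma^2\le C\min(n,d).$$
Lemma B.4 applied to $\Theta$ itself gives the claim for OLS. Applied to $\Theta/\tau$, it gives
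$$\mathcal R(\tau)\le C\tau^2(n/\tau^2)^{1/(2\alpha+1)},\qquad0<\tau\le1.\tag{9}$$

*ii) The minimax risk.* Let $g_0(x)=\eta(2-x)^2$ with a small fixed $\eta>0$. It satisfies all inequalities defining $\mathcal F$ strictly. Let $\varphi$ be smooth, compactly supported in $(0,1)$, and equal to one on $[1/4,3/4]$. For a small fixed $c_0$, all the functions
$$g_0(x)+c_0J^{-\alpha}\sum_{l=0}^{J-1}\omega_l\varphi(Jx-l),\qquad J\ge1,\ \omega_l=\pm1,\tag{10}$$
belong to $\mathcal F$. In particular, $D^2\ge cn$.

Take $J=\lceil(n/\tau^2)^{1/(2\alpha+1)}\rceil$, which is at most $n/8$ if $Cn^{-\alpha}\le\tau\le1$. The value vectors of the $J$ bumps are orthogonal and have norms of order $c_0\tau$. For small $c_0$, Theorem A.2(b) gives
$$\mathcal R(\tau)\ge c\tau^2(n/\tau^2)^{1/(2\alpha+1)},\qquad Cn^{-\alpha}\le\tau\le1.\tag{11}$$

*iii) Lower bound.* Let $\tau=\kappa^{-1/2}$ and suppose $\delta\tau\ge Cn^{-\alpha}$. By (9) and (11),
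$$\Delta=\kappa[\mathcal R(\delta\tau)-C_0\delta^2\mathcal R(\tau)]\ge\delta^2\big(c\,\delta^{-2/(2\alpha+1)}-C\big)d .$$
Fix $\delta$ so small that the bracket is at least one. Then, for some $c_2\in(0,1]$,
$$\Delta\ge cd\qquad\text{for }1\le\kappa\le c_2n^{2\alpha}.\tag{12}$$
In this range $d\le n$, so (1) gives $\mathcal G_1(\kappa)\ge cd$. For larger $\kappa$, we have $\mathcal G_1(\kappa)\ge\mathcal G_1(c_2n^{2\alpha})\ge cn$. The weighted loss dominates the Euclidean loss, so the lower bound holds for it as well. □

*Proof of Theorem 3.2.* The upper bound follows from Theorem 3.1, Theorem A.5 and Jensen's inequality, since $\|\hat f-f\|_{Sob,m}\le2\sqrt L$ and $n^{-2m}\le r_n(\kappa)$.

For $\kappa$ below any fixed $\kappa_0$, take $\Sigma=I$ and the family (10) with $J\asymp n^{1/(2m+1)}$. The $s$-th derivatives of the bumps are orthogonal in $L_2$, with squared norms of order $J^{2s-2m-1}$. Theorem A.2(b) gives the required lower bound $cJ^{2s-2m}$.

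By monotonicity in $\kappa$, it remains to treat $\kappa_0\le\kappa\le c_2n^{2m}$. Let $\tau=\kappa^{-1/2}$, $d=nr_n(\kappa)$ and $j=\lceil(n/d)^{1/(2m)}\rceil$. Then $j=o(n)$, uniformly in $\kappa$. Define
$$h(x)=c_3j^{-m}\sum_{l=0}^{j-1}\varphi^{(s)}(jx-l),\qquad a=g_0(\mathbf x),\qquad e=h(\mathbf x),\qquad\beta=8|e| .$$
Then $\beta\asymp c_3\sqrt d$. For a small fixed $c_3$ and large $n$, we have $g_0\pm2h\in\mathcal F$ and, by (12), $8\le\beta\le\sqrt\Delta/2$.

As in the proof of Theorem 2.2, Lemmas B.2 and B.3 give a model in $\mathfrak S(\kappa)$, with some $f\in\mathcal F$, that satisfies (5). In this model $\pm e=v-\beta w/4$ and $|v|=\tau\beta/2$. Using also $\mathcal G(\kappa)\le Cd$, we obtain
$$\big\|\langle e,\hat\theta_\Sigma-\theta\rangle\big\|_2\ge\beta^2/1024-C\tau\beta\sqrt d\ge cd ,$$
provided that $\kappa_0$ is large enough.

The function $h(\hat f-f)$ has uniformly bounded supremum and variation. A Riemann sum estimate and $s$ integrations by parts give
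$$n^{-1}|\langle e,\hat\theta_\Sigma-\theta\rangle|\le Cj^{-m-s}\|\hat f^{(s)}-f^{(s)}\|_{L_2}+C/n .$$
Since $d\ge n^{1/(2m+1)}\to\infty$ and $d/n\asymp j^{-2m}$, it follows that
$$\mathsf E\|\hat f^{(s)}-f^{(s)}\|_{L_2}^2\ge cj^{2s-2m}\asymp r_n(\kappa)^{(m-s)/m}.\qquad\square$$

*Proof of Theorem 4.1.* Write $\Sigma=\Sigma_n$ and $\tau=\tau_n$. Note that $\Sigma u=u$, that $\Sigma=\tau^2I$ on $u^\perp$, and that $|f(\mathbf x)|^2/n\to\|f\|_{L_2}^2>0$.

*i) The shape of $\hat f$.* Put $\hat\lambda_n=\langle\hat f(\mathbf x),f(\mathbf x)\rangle/|f(\mathbf x)|^2$. These scalars are uniformly bounded. Since $|\hat\theta_\Sigma-\theta|_\Sigma\le|\varepsilon|_\Sigma$,
$$|\hat f(\mathbf x)-\hat\lambda_nf(\mathbf x)|\le\tau|\varepsilon|_\Sigma=O_{\mathsf P}(\tau\sqrt n).$$
By Theorem A.5,
$$\|\hat f-\hat\lambda_nf\|_{\mathcal C^{m-1}}\xrightarrow{\mathsf P}0,\qquad\langle\hat f-\hat\lambda_nf,f\rangle_{Sob,m}\xrightarrow{\mathsf P}0.\tag{13}$$

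Consider the event $E_n=\{|\hat\lambda_n-1|<\gamma\}$, with $\gamma$ small. The following statements hold on $E_n$, outside events whose probability tends to zero.

In case (ii), the shape constraints are strict at $\hat f$ by (13). In both cases, $\hat f$ therefore minimizes the criterion over $\mathcal B_m$. Hence there is a multiplier $\chi\ge0$ with
$$h(\mathbf x)^\top\Sigma^{-1}\{Y-\hat f(\mathbf x)\}=\chi\langle\hat f,h\rangle_{Sob,m},\qquad h\in\mathcal H^m.\tag{14}$$

*ii) The multiplier is of order at least $n$.* Split the design into $\lfloor n/(m+1)\rfloor$ disjoint blocks of $m+1$ consecutive points. Take the span of the coefficient vectors of the $m$-th differences on these blocks, and intersect it with $u^\perp$. Let $P$ be the orthogonal projection onto the result. Its rank is at least $n/(m+1)-2$.

The $m$-th difference of $g$ on a block is bounded by $Cn^{1/2-m}$ times the $L_2$-norm of $g^{(m)}$ on that block. Thus $|P\hat f(\mathbf x)|\le C\sqrt L\,n^{1/2-m}$. On the other hand, $PY\sim N(0,\tau^2P)$, so $|PY|\ge cAn^{1/2-m}$ with probability tending to one. For $A\ge A_0(m,L)$, the vector $\zeta=P\{Y-\hat f(\mathbf x)\}$ consequently satisfies
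$$|\zeta|\ge cAn^{1/2-m}.$$
Disjoint smooth bumps centred at the design points give a function $h$ with $h(\mathbf x)=\zeta$ and $\|h\|_{Sob,m}\le Cn^{m-1/2}|\zeta|$. Inserting it into (14), we get
$$|\zeta|^2/\tau^2\le C\chi\sqrt L\,n^{m-1/2}|\zeta| .$$
Therefore $\chi\ge c_4n$, where $c_4>0$ depends only on $m$, $L$ and $A$.

*iii) Contradiction.* Take $h=f$ in (14). The left side equals
$$\langle f(\mathbf x),\varepsilon\rangle+(1-\hat\lambda_n)|f(\mathbf x)|^2\le O_{\mathsf P}(\sqrt n)+2\gamma n\|f\|_{L_2}^2 .$$
By (13), the right side is at least $c_4n\|f\|_{Sob,m}^2/2$ when $\gamma\le1/4$. These bounds are incompatible if also $\gamma<c_4/8$. Hence $\mathsf P(E_n)\to0$. □

*Proof of Corollary 4.2.* If $\kappa_n=o(n^{2m})$, then $r_n(\kappa_n)\to0$. Theorem 3.2 with $s=0$ and Theorem A.5 give convergence in $\mathcal C^{m-1}$.

Otherwise $\kappa_n\ge cn^{2m}$ along a subsequence. Choose $A\ge A_0$ with $A^{-2}\le c$. Along that subsequence, the matrices (3) eventually belong to $\mathfrak S(\kappa_n)$, and Theorem 4.1 excludes convergence. □
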